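# How Long Can Gradient Descent Adapt? A Sharp Generalization Horizon for Non-Convex Base Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-BUS bound of Farid and Majumdar controls the base level of meta-learning through uniform stability. For gradient descent on a non-convex loss with $m$ samples, uniform stability can be lost after training time $O(\ln m)$. We ask how long generalization itself survives when the expanding part of the Hessian is bounded in Frobenius norm and the Hessian is Lipschitz. The answer is $m^{1/3}$, up to a factor $\ln^2 m$. The guarantee holds in every dimension and from every fixed initialization, with no noise in the algorithm. More generally, for a Schatten-$p$ bound and a $\gamma$-Hölder Hessian, the horizon is $m^{1/\max\{p,\;1+p/2+1/\gamma\}}$. Counting unstable directions predicts $m^{1/p}$. That prediction is wrong precisely when $p<2+2/\gamma$: gradient descent can then use a few unstable directions as the checks of an error-correcting code and memorize the whole dataset.

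## 1 Introduction

A gradient-based meta-learner chooses an initialization, from which a base learner adapts to each new task. Farid and Majumdar [1] certify this procedure with a PAC-Bayes term for the initialization and a uniform stability term $\beta$ for the adaptation. Their base learner is deterministic. For gradient descent (GD) on a smooth convex loss, $\beta=O(\tau/m)$, where $\tau$ is the sum of the step sizes. For non-convex losses, they point out that their stability estimate does not cover GD.

Their appendix also estimates Frobenius norms of the second and third derivatives of the loss, but uses them only to bound operator norms. A Frobenius bound contains more information, because it limits how many directions can be unstable at once. This suggests a question: *if that information is kept, how long can non-convex GD adapt before it overfits?*

In time $\tau$, curvature matters only when it exceeds $1/\tau$, and a matrix of unit Frobenius norm has at most $\tau^2$ such eigenvalues. One might therefore expect GD to extract about $\tau^2$ bits from the data, and to generalize until $\tau\approx\sqrt m$.

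This reasoning overlooks the rotation of the unstable directions. The $\tau^2$ bits can be the checks of a code. Datasets with the same checks then differ in about $\tau^2$ samples, and their iterates drift a distance $\tau^2/m$ apart. Once this distance exceeds $1/\tau$, a Lipschitz Hessian can give each dataset its own unstable direction. That happens at $\tau\approx m^{1/3}$, and we prove that no mechanism acts sooner.

**Contributions.** First, we prove a dimension-free generalization bound for deterministic non-convex GD that is polynomial in $\tau$ (Theorem 1). In the Frobenius case it has order $\tau/\sqrt m+\tau^3/m$, up to logarithms. Second, we use it in place of $\beta$ in the meta-learning guarantee (Corollary 1). Third, we show that its first term is attained up to logarithms (Theorem 2). Fourth, we show that GD can memorize the dataset within a factor $O(\ln^2m)$ of the time at which the bound becomes vacuous (Theorem 3). For a Lipschitz Hessian, the resulting horizons are as follows.

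| Norm bounding the expanding part of the Hessian | Predicted by counting directions | True horizon, up to logarithms |
|---|---|---|
| Nuclear ($p=1$) | $m$ | $m^{2/5}$ |
| Frobenius ($p=2$) | $m^{1/2}$ | $m^{1/3}$ |
| Schatten, $p\le4$ | $m^{1/p}$ | $m^{2/(p+4)}$ |
| Schatten, $p\ge4$ | $m^{1/p}$ | $m^{1/p}$ |

## 2 Problem formulation

**Tasks and losses.** A task is a distribution $\mathcal D$ on a sample space $\mathcal Z$, and a dataset is $S=(z_1,\dots,z_m)\sim\mathcal D^m$. Parameters lie in a closed convex set $\Theta\subseteq\mathbb R^d$. The loss is $L(\theta,z)$, with population mean $L(\theta,\mathcal D)$ and empirical mean $\widehat L(\theta,S)$. A subscript $S$ also denotes an average over the dataset.

**Base learner.** The training objective is $f(\theta,z)=L(\theta,z)+R(\theta)$, where $R$ is independent of the data and may be zero. From an initialization $\theta_0\in\Theta$ and with fixed positive step sizes, the learner computes
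$$\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\alpha_t\nabla f_S(\theta_t)\big),\qquad A(\theta_0,S)=\theta_T .$$
We write $\tau=\sum_{t<T}\alpha_t$, $\alpha=\max_t\alpha_t$, and
$$\operatorname{gap}(S)=L(\theta_T,\mathcal D)-\widehat L(\theta_T,S).$$

**Curvature.** Fix $1\le p<\infty$ and $0<\gamma\le1$, and put
$$q=1+\frac p2+\frac1\gamma .$$
The Schatten norm $\|M\|_p$ is the $\ell_p$ norm of the singular values of $M$. Thus $\|M\|_2$ is the Frobenius norm. The following assumptions are made for all $z$ and all $\theta,\theta'\in\Theta$.

**Assumption 1 (Regularity).** We have $0\le L\le1$. The quantities $\|\nabla L\|$, $\|\nabla^2L\|_{\rm op}$ and $\|\nabla^2f\|_{\rm op}$ are at most $1$, and
$$\|\nabla^2f(\theta,z)-\nabla^2f(\theta',z)\|_{\rm op}\le\|\theta-\theta'\|^\gamma .$$

**Assumption 2 (Expanding part).** There is a decomposition $\nabla^2f(\theta,z)=P(\theta,z)+W(\theta,z)$ with $0\preceq P\preceq(2/\alpha)I$ and $\|W\|_p\le1$.

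The convex setting of [1, 2] is $W=0$. A Frobenius bound on the whole Hessian gives $P=0$ and $p=2$, with no restriction on the step size. For $\alpha\le2$, it is enough that the negative eigenvalues have $\ell_p$ norm at most $1$. Other constants are handled by dividing $L$ and $R$ by a common factor and multiplying the step sizes by it.

## 3 Related work

**Stability of gradient methods.** Hardt, Recht and Singer [2] applied uniform stability [3] to stochastic gradient descent. Charles and Papailiopoulos [4] showed that non-convex GD can be unstable. The full-batch bounds of Nikolakakis et al. [5] grow exponentially with the sum of the step sizes in the non-convex case.

The closest assumptions to ours are those of Richards and Rabbat [6], who use a Lipschitz Hessian and a bound $\epsilon$ on the magnitude of its negative eigenvalues (see also [7]). Their bound contains a factor $e^{\Theta(\epsilon\tau)}$. Our assumptions allow $\epsilon=1$, where that bound covers only $\tau=O(\ln m)$.

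**Bounds that use the whole spectrum.** Clerico et al. [8] give PAC-Bayes bounds for deterministic GD. These require a random initialization, and involve a density ratio and a Laplacian that can grow with the dimension. Tuci et al. [9] bound the gap on an attractor using a Lyapunov-type dimension together with a mutual information term. Our bound needs neither a random initialization nor an information term.

**Origins of the techniques.** We use ghost samples in the form of Steinke and Zakynthinou [10], restricted to a subset of the data as in [11]. The variance–entropy functional below, and its covariance bound, come from deterministic annealing [12]. Eldan [13] makes a related exchange of entropy for small covariance. We track this functional along the trajectory of GD.

In the lower bound, losses that recognize an encoded dataset follow Feldman [14], and storing the dataset in the iterate follows work such as [15]. Using a short syndrome to separate nearby inputs is the idea behind secure sketches [16].

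## 4 Generalization bound for gradient descent

### 4.1 Preliminaries: two entropy inequalities

Let $\mu$ be uniform on $\{\pm1\}^n$, and abbreviate $\mathrm{KL}(\nu\|\mu)$ to $\mathrm{KL}(\nu)$. Fix a nonempty set $\mathcal E\subseteq\{\pm1\}^n$ and a number $\eta>0$. For a vector-valued function $X$ of the signs, define
$$\Psi(X)=\min_{\nu:\ \nu(\mathcal E)=1}\big\{\operatorname{Var}_\nu X+\eta\,\mathrm{KL}(\nu)\big\},\qquad \operatorname{Var}_\nu X=\mathbb E_\nu\|X-\mathbb E_\nu X\|^2 .$$

**Lemma 1 (Optimal tilt).** Some minimizer $\nu$ satisfies
$$\operatorname{Cov}_\nu X\preceq\tfrac\eta2I,\qquad \nu(\varepsilon)\le\mu(\varepsilon)\exp\Big(\frac{\Psi(X)-\|X(\varepsilon)-\mathbb E_\nu X\|^2}{\eta}\Big).$$

**Lemma 2 (Correlation with the signs).** Let $\nu$ be any distribution on $\{\pm1\}^n$, and let $\Phi$ be a vector-valued function with $\mathbb E_\nu\Phi\Phi^\top\preceq aI$. Then
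$$\sum_{i=1}^n\|\mathbb E_\nu\,\varepsilon_i\Phi\|^2\le2\,\mathbb E_\nu\|\Phi\|^2+4a\,\mathrm{KL}(\nu).$$

Both lemmas are proved in Appendix A.1.

### 4.2 Base-level bound

**Theorem 1 (Generalization of non-convex GD).** Suppose Assumptions 1 and 2 hold. Fix a task, an initialization and $\delta\in(0,1)$, and let $\kappa=\max\{75\tau,\ (\ln(4m/\delta))^{1/p}\}$. With probability at least $1-\delta$,
$$|\operatorname{gap}(S)|\le\frac{4\kappa^{p/2}}{\sqrt m}+\frac{30\,\kappa^{q}}{m}.$$

*Proof.* We may assume that the right side is less than $1$. Then $1\le\kappa^{\max\{p,2\}}\le m$ and $\kappa^{1+1/\gamma}<m/30$. Set
$$n=\min\Big\{m,\Big\lfloor\frac{m^2}{16\kappa^{2+2/\gamma}}\Big\rfloor\Big\},\qquad r=\frac{\kappa\sqrt n}{m},\qquad\eta=\frac{r^2}{\kappa^p}.$$
These choices give
$$(4r)^\gamma\le\frac1\kappa,\qquad\frac1{\sqrt n}\le\frac1{\sqrt m}+\frac{6\kappa^{1+1/\gamma}}m.\tag{1}$$
The argument has four steps.

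**Step 1: reduction to a block of $n$ samples.** Fix $J\subseteq\{1,\dots,m\}$ of size $n$. Fix samples $z_i$ for $i\notin J$ and pairs $z_i^+,z_i^-$ for $i\in J$. A sign vector $\varepsilon\in\{\pm1\}^J$ selects the dataset with $z_i=z_i^{\varepsilon_i}$ on $J$, so every iterate becomes a function of $\varepsilon$. For any function $g$ of a sample,
$$g_S=\bar g+\frac1m\sum_{i\in J}\varepsilon_ig_i,\qquad g_i=\tfrac12\big(g(z_i^+)-g(z_i^-)\big),\tag{2}$$
where $\bar g$ is a convex combination of values of $g$ that does not depend on $\varepsilon$.

Let $\ell_i=\pm(L(\cdot,z_i^-)-L(\cdot,z_i^+))$, with the same sign for all $i$. Define
$$\Gamma=\frac1n\sum_{i\in J}\varepsilon_i\ell_i(\theta_T),\qquad u=\sqrt{\frac{6\kappa^p}n}+\frac{8\kappa^2}m,\qquad\mathcal E=\{\Gamma>u\}.$$
We claim that $\mu(\mathcal E)<\delta/(4m)$.

To see that the claim suffices, draw all the fixed samples independently from $\mathcal D$. Given $S$, Chebyshev's inequality puts the mean loss on the $n$ unselected samples within $1/\sqrt n$ of $L(\theta_T,\mathcal D)$ with probability at least $3/4$. Using both signs, we obtain
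$$\Big|L(\theta_T,\mathcal D)-\frac1n\sum_{i\in J}L(\theta_T,z_i)\Big|\le u+\frac1{\sqrt n}$$
except with probability at most $2\delta/(3m)$. Take a union bound over the $m$ cyclic shifts of $J$, and average over them. This gives $|\operatorname{gap}(S)|\le u+1/\sqrt n$, and the theorem follows from (1).

Suppose from now on that $\mu(\mathcal E)\ge\delta/(4m)$, and define $\Psi$ using this $\mathcal E$. Since $\theta_0$ is constant,
$$\Psi(\theta_0)=\eta\ln(1/\mu(\mathcal E))\le r^2 .$$

**Step 2: interpolation across one update.** Fix $t$, and let $\theta'=\theta_t-\alpha_t\nabla f_S(\theta_t)$. For $s\in[0,1]$, put
$$h(s)=r^2+\Psi\big(\sqrt{1-s}\,\theta_t,\ \sqrt s\,\theta'\big).$$
As a minimum of affine functions with bounded slopes, $h$ is concave and Lipschitz. We have $h(0)=r^2+\Psi(\theta_t)$. Projection does not increase variance, so $h(1)\ge r^2+\Psi(\theta_{t+1})$.

Consider a point $s\in(0,1/2]$ at which $h$ is differentiable and $h(s)\le4r^2$. Write $\rho^2=h(s)$, so that $r\le\rho\le2r$. In this step and the next, expectations are under the minimizer $\nu$ from Lemma 1. Define
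$$w=\mathbb E\theta_t,\quad\Delta=\theta_t-w,\quad\Delta'=\theta'-\mathbb E\theta',\quad D=\sqrt s\,\Delta',\quad Y=(1-s)\|\Delta\|^2+\|D\|^2 .$$
Then $\|D\|\|\Delta\|\le Y/\sqrt2$, and
$$\mathbb EY+\eta\,\mathrm{KL}(\nu)\le\rho^2,\quad\mathbb EDD^\top\preceq\tfrac\eta2I,\quad\mathbb E\Delta\Delta^\top\preceq\eta I,\quad\nu\le e^{(\rho^2-Y)/\eta}\mu .\tag{3}$$

Expand the gradient around $w\in\Theta$, with $P$ and $W$ evaluated at $w$:
$$\nabla f_S(\theta_t)=P_S\Delta+v,\qquad v=\nabla f_S(w)+W_S\Delta+\zeta,\qquad\|\zeta\|\le\min\{\|\Delta\|^{1+\gamma},2\|\Delta\|\}.$$
We have $\theta'-w=(I-\alpha_tP_S)\Delta-\alpha_tv$ and $\|I-\alpha_tP_S\|_{\rm op}\le1$. Therefore
$$\mathbb E\|\Delta'\|^2=\mathbb E\langle\Delta',\theta'-w\rangle\le\tfrac12\mathbb E\|\Delta'\|^2+\tfrac12\mathbb E\|\Delta\|^2-\alpha_t\mathbb E\langle\Delta',v\rangle .$$
The affine function associated with $\nu$ touches $h$ from above at $s$, so its slope is $h'(s)$. Hence
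$$h'(s)=\mathbb E\|\Delta'\|^2-\mathbb E\|\Delta\|^2\le\frac{2\alpha_t}{\sqrt s}\,|\mathbb E\langle D,v\rangle| .\tag{4}$$

**Step 3: bounding the drift.** We show that $|\mathbb E\langle D,v\rangle|\le8.5\rho^2/\kappa$. Let $U=\{Y\le2\rho^2\}$, on which $\|\Delta\|\le2\rho$. There are five contributions.

*(a) The gradient at $w$.* Apply (2) to $g=\nabla f(w,\cdot)$. The term $\bar g$ contributes nothing because $\mathbb ED=0$. Also $\|g_i\|\le1$, because $R$ cancels. Lemma 2 and (3) give $\sum_i\|\mathbb E\varepsilon_iD\|^2\le2\rho^2$. Thus
$$|\mathbb E\langle D,\nabla f_S(w)\rangle|\le\frac{\sqrt{2n}\,\rho}m\le\frac{\sqrt2\rho^2}\kappa .$$

*(b) The other terms outside $U$.* There we have $\nu\le e^{-Y/(2\eta)}\mu$. Since $\|W_S\Delta+\zeta\|\le3\|\Delta\|$, the contribution is at most
$$\tfrac3{\sqrt2}\sup_{y\ge0}ye^{-y/(2\eta)}\le2\eta\le2\rho^2/\kappa .$$

*(c) The remainder on $U$.* By (1), $\zeta$ contributes at most $(2\rho)^\gamma\,\mathbb E\|D\|\|\Delta\|\le\rho^2/\kappa$.

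For the two remaining contributions, put $\Phi=D\Delta^\top\mathbf 1_U$ and $M_i=\mathbb E\varepsilon_i\Phi$. By (2),
$$\mathbb E\big[\langle D,W_S\Delta\rangle\mathbf 1_U\big]=\langle\bar W,\mathbb E\Phi\rangle+\frac1m\sum_{i\in J}\langle W_i,M_i\rangle,\qquad\|\bar W\|_p,\ \|W_i\|_p\le1 .$$
Let $p^*$ be the exponent conjugate to $p$.

*(d) The mean curvature.* From (3), $\|\mathbb E\Phi\|_{\rm op}\le\eta$ and $\|\mathbb E\Phi\|_1\le\rho^2$. Hence
$$|\langle\bar W,\mathbb E\Phi\rangle|\le\|\mathbb E\Phi\|_{p^*}\le\eta^{1/p}\rho^{2-2/p}\le\rho^2/\kappa .$$

*(e) The fluctuating curvature.* Regard $\Phi$ as a vector. We have $\mathbb E\|\Phi\|_2^2\le4\rho^2\,\mathbb E\|D\|^2$. For every matrix $M$ with $\|M\|_2=1$,
$$\mathbb E\langle M,\Phi\rangle^2\le4\rho^2\,\mathbb E\|M^\top D\|^2\le2\rho^2\eta .$$
Lemma 2 and (3) now give $\sum_i\|M_i\|_2^2\le8\rho^4$. We also have $\|M_i\|_1\le\rho^2$.

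Put $\bar p=\max\{p,2\}$. Interpolation gives $\|M_i\|_{p^*}\le\|M_i\|_1^{1-2/\bar p}\|M_i\|_2^{2/\bar p}$. By Jensen's inequality,
$$\frac1m\sum_{i\in J}\|M_i\|_{p^*}\le\frac{3\rho^2n^{1-1/\bar p}}m\le3\rho^2m^{-1/\bar p}\le\frac{3\rho^2}\kappa .$$

The five constants sum to $\sqrt2+7<8.5$.

**Step 4: iteration and contradiction.** By (4), $h'(s)\le17\alpha_th(s)/(\kappa\sqrt s)$ for almost every $s\le1/2$ with $h(s)\le4r^2$. As long as the latter condition holds, integration gives $h(s)\le h(0)e^{25\alpha_t/\kappa}$ on $[0,1/2]$. Concavity then gives
$$h(1)\le2h(1/2)-h(0)\le\frac{h(1/2)^2}{h(0)}\le h(0)\,e^{50\alpha_t/\kappa}.$$
We start from $r^2+\Psi(\theta_0)\le2r^2$, and $e^{50\tau/\kappa}\le e^{2/3}<2$. By continuity and induction on $t$, the condition $h\le4r^2$ never fails on $[0,1/2]$. Consequently $\Psi(\theta_T)\le3r^2$.

Now let $\nu$ be the minimizer from Lemma 1 for $\theta_T$, and put $w=\mathbb E_\nu\theta_T$ and $\Delta=\theta_T-w$. Then $\mathrm{KL}(\nu)\le3\kappa^p$. Taylor's formula gives
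$$\mathbb E_\nu\Gamma\le\frac1n\sum_i\ell_i(w)\,\mathbb E_\nu\varepsilon_i+\frac1n\sum_i\langle\nabla\ell_i(w),\mathbb E_\nu\varepsilon_i\Delta\rangle+\mathbb E_\nu\|\Delta\|^2 .$$
The first term is at most $\sqrt{2\,\mathrm{KL}(\nu)/n}$, by Hoeffding's lemma and the variational formula for KL. The second is at most $2\sqrt{6r^2/n}\le5\kappa/m$, by Lemma 2. The third is at most $3r^2\le3\kappa^2/m$.

Thus $\mathbb E_\nu\Gamma\le u$. This is impossible, since $\nu$ is supported on $\{\Gamma>u\}$. ∎

### 4.3 Meta-learning bound

Let $\beta_*$ be $1/m$ plus the bound of Theorem 1 at $\delta=1/m$, where $m\ge2$. Then $\mathbb E\operatorname{gap}(S)\le\beta_*$ for every task and every initialization. Let $S_1,\dots,S_l$ be datasets from independent tasks drawn from an environment $\mathcal T$.

**Corollary 1 (Meta-learning with non-convex GD).** Suppose Assumptions 1 and 2 hold, $l\ge8$, and $\pi_0$ is a data-independent prior on $\Theta$. With probability at least $1-\delta$, every distribution $\pi$ on $\Theta$ satisfies
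$$\mathbb E_{\mathcal D\sim\mathcal T}\,\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{\theta\sim\pi}L(A(\theta,S),\mathcal D)\le\frac1l\sum_{j=1}^l\mathbb E_{\theta\sim\pi}\widehat L(A(\theta,S_j),S_j)+\sqrt{\frac{\mathrm{KL}(\pi\|\pi_0)+\ln(2\sqrt l/\delta)}{2l}}+\beta_* .$$

*Proof.* We follow [1, Theorem 3]. For a $[0,1]$-valued loss and $l\ge8$ i.i.d. observations, Maurer's theorem [17] bounds the $\pi$-averaged population loss by its empirical counterpart plus the displayed square root. It holds with probability at least $1-\delta$, simultaneously for all $\pi$. Apply it to $(\theta,S)\mapsto\widehat L(A(\theta,S),S)$, and add $\mathbb E\operatorname{gap}(S)\le\beta_*$. ∎

In particular, $\beta_*\to0$ whenever $\tau=o(m^{1/\max\{p,q\}})$.

## 5 Examples

Both examples use $\Theta=\mathbb R^d$ and $\theta_0=0$. The first shows that the rate in Theorem 1 is correct at early times. The second shows that its horizon is correct.

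### 5.1 Example: many weak saddles

**Theorem 2 (The first term is attained).** For every integer $\tau\ge8\ln(2\pi m)$, some problem satisfying Assumptions 1 and 2 has
$$\mathbb E\operatorname{gap}(S)\ge\frac18\min\Big\{1,\ \frac1{\sqrt m}\Big(\frac{\tau}{8\ln(2\pi m)}\Big)^{p/2}\Big\}.$$

*Proof.* Let $d=\min\{m,\lfloor(\tau/(8\ln(2\pi m)))^p\rfloor\}$ and $\lambda=d^{-1/p}$. Draw $z=(j,y)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}$. Use unit steps, with
$$L(\theta,z)=\tfrac12\big(1-y\sin(\theta^{(j)}/2)\big),\qquad R(\theta)=\tfrac\lambda4\sum_j\cos\theta^{(j)} .$$
Both assumptions hold with $P=0$.

Put $a_j=\frac1m\sum_{i:j_i=j}y_i$. Coordinate $j$ evolves by the map
$$x\mapsto x+\tfrac\lambda4\sin x+\tfrac{a_j}4\cos(x/2).$$
Suppose $a_j>0$. The map is increasing and fixes $\pi$, and the iterates increase within $[0,\pi]$. The first iterate is at least $1/(4m)$. While $x\le\pi/2$, each step multiplies $x$ by at least $1+\lambda/(2\pi)\ge e^{\lambda/7}$. Hence the last iterate is at least $\pi/2$. The case $a_j<0$ is symmetric.

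The population loss is $1/2$, so $\operatorname{gap}(S)\ge\frac1{2\sqrt2}\sum_j|a_j|$. The variable $ma_j$ has second moment $m/d\ge1$ and fourth moment at most $4(m/d)^2$. Hölder's inequality gives $\mathbb E|ma_j|\ge\frac12\sqrt{m/d}$. Thus $\mathbb E\operatorname{gap}(S)\ge\sqrt{d/(32m)}$, which implies the claim. ∎

For $\gamma=1$, Theorems 1 and 2 identify the worst-case gap as $\tau^{p/2}/\sqrt m$, up to logarithms, throughout $8\ln(2\pi m)\le\tau\le m^{1/\max\{p,4\}}$.

With $d=1$, changing one sample can turn $a_1>0$ into $a_1\le0$. The uniform stability constant then exceeds $1/3$ at time $O(\ln m)$. Theorem 1 therefore cannot be obtained by estimating that constant more carefully.

### 5.2 Example: memorization through a code

Below, $c$ and $C$ denote positive constants that depend only on $p$ and $\gamma$.

**Theorem 3 (The horizon is attained).** For all sufficiently large $m$, some problem satisfying Assumptions 1 and 2 has
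$$\tau\le C\,m^{1/\max\{p,q\}}\ln^2m\qquad\text{and}\qquad\mathbb E\operatorname{gap}(S)\ge c .$$
If $p\le2/\gamma$, which includes the Frobenius case, one can take $R=0$.

*Proof.* **Step 1: the code.** Let $\mathcal D$ be uniform on $\{1,\dots,N\}$, where $N=m^3$. Put
$$k=\min\{\lceil m^{p/q}\rceil,2m\},\qquad B=\lceil8k\ln(2N+1)\rceil+8,\qquad\lambda=B^{-1/p},\qquad\rho=\lambda^{1/\gamma}.$$
The letter $u$ will range over the $m$-element subsets of $\{1,\dots,N\}$. Appendix A.2 provides unit vectors $a_z\in\mathbb R^B$ whose sums $a(u)=\sum_{z\in u}a_z$ satisfy
$$\|a(u)-a(u')\|\ge\tfrac12\qquad\text{whenever }1\le|u\,\triangle\,u'|\le k .\tag{5}$$
It also shows that, with probability $1-o(1)$, the dataset has no repetitions and $\|a(S)\|^2\le m\ln m$. We call such a dataset *typical* and identify it with a set.

**Step 2: separated trajectories.** Let $g_t=\rho^3(1+\lambda)^{t-1}/m$, and let $T_0$ be the first time at which $g_t\ge6\rho$. For large $m$,
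$$3/\lambda\le T_0\le C\lambda^{-1}\ln m,\qquad g_{T_0}\le12\rho .$$
Set $T=T_0+\lceil C_0/\lambda\rceil$, with $C_0$ to be chosen in Step 4. For large $m$ we have $T\le m$ and $9\rho^2T\le1$. Define
$$\xi_t(u)=\big(3\rho t,\ \ g_t\,a(u),\ \ \tfrac tm\mathbf 1_u\big)\in\mathbb R\times\mathbb R^B\times\mathbb R^N .$$

The points $\xi_t(u)$ with $t\ge T_0$ are pairwise at least $3\rho$ apart. Different times are separated by the first coordinate. At equal times, sets with $|u\triangle u'|\le k$ are separated by the second block, by (5). If $|u\triangle u'|>k$, then $k=\lceil m^{p/q}\rceil$ and $\lambda\le m^{-1/q}$. The definition of $q$ gives
$$\lambda\rho m=\lambda^{1+1/\gamma}m\le m^{p/(2q)}\le\sqrt k .$$
The third block then separates the two points by at least $3\sqrt k/(\lambda m)\ge3\rho$.

**Step 3: the loss.** Fix three scalar functions:

- $\sigma(v)=1/(1+e^{-v})$.
- $\chi$ is smooth, equals $v$ on $[-1,1]$, and is constant on each side of $[-2,2]$.
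- $G$ is nondecreasing, has a $\gamma$-Hölder second derivative, and satisfies $G'\le6$. It is zero for $v\le0$, equals $v^{2+\gamma}$ on $[0,1]$, and is constant for $v\ge2$.

The parameter is $\theta=(\xi,y)$. Here $\xi=(\omega,s,x)\in\mathbb R\times\mathbb R^B\times\mathbb R^N$, and $y$ has one coordinate $y_u$ for each set $u$. Define $R_0(\theta)=-\lambda\|s\|^2/2$ and
$$\begin{aligned}F(\theta,z)={}&-\chi(3\rho\omega)-\chi(x_z)-\rho^3G(1-\omega^2/\rho^2)\sin\langle s,a_z\rangle\\&-\rho^{2+\gamma}\sum_{t=T_0}^{T}\sum_uG\Big(\sigma(y_u/\rho)-\frac{\|\xi-\xi_t(u)\|^2}{\rho^2}\Big)-\sum_{u\ni z}G\big(y_u-\tfrac45\|y\|\big).\end{aligned}$$
The first line runs a clock $\omega$, accumulates the data in $x$, and writes the checks into $s$, where $R_0$ amplifies them. The double sum recognizes the dataset and starts its coordinate $y_u$ moving. The last sum amplifies that coordinate and lowers the loss on the members of $u$.

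Appendix A.3 shows that, for a large enough constant $C_1$, both assumptions hold with
$$L=\tfrac12+F/C_1,\qquad R=R_0/C_1,\qquad\alpha_t=C_1 .$$
The iterates are then those of GD with unit steps on $F_S+R_0$. Moreover,
$$\tau=C_1T\le C(k\ln m)^{1/p}\ln m\le Cm^{1/\max\{p,q\}}\ln^2m .$$

**Step 4: the trajectory.** Let $S$ be typical, and let $e_S$ be the basis vector of $y$ indexed by $S$. We claim that $\theta_t=(\xi_t(S),b_te_S)$ for $1\le t\le T$, where $b_t\ge0$ and $b_t=0$ for $t\le T_0$.

The first step gives $\theta_1=(\xi_1(S),0)$. From then on $\omega\ge3\rho$, so the sine term vanishes near the iterate. The two $\chi$ terms stay in their linear range, and $R_0$ multiplies $s$ by $1+\lambda$ at each step.

Before time $T_0$, no term of the double sum is active. From time $T_0$ on, Step 2 shows that only the term $(t,S)$ is active. The iterate is at the center of that term, where its $\xi$-gradient is zero. In the last sum only $u=S$ can be active, and it appears in every training loss. This proves the claim, and for $t\ge T_0$ it gives
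$$b_{t+1}-b_t=\lambda\rho\,G'\big(\sigma(b_t/\rho)\big)\,\sigma'(b_t/\rho)+\tfrac15G'(b_t/5).$$

Both terms are nonnegative. While $b_t\le\rho$, the first is at least $c\lambda\rho$, so $b_t$ reaches $\rho$ in $O(1/\lambda)$ steps. While $b_t\le5$, the second is at least $cb_t^{1+\gamma}$. Passing from $2^j\rho$ to $\min\{2^{j+1}\rho,5\}$ therefore takes at most $1+C2^{-j\gamma}/\lambda$ steps. These times sum to $O(1/\lambda)$, so a large enough $C_0$ ensures $b_T\ge5$.

At $\theta_T$, the value of $F$ at every $z\notin S$ exceeds its common value on $S$ by at least $G(1)=1$. Thus $\operatorname{gap}(S)\ge(1-m/N)/C_1$ for typical $S$. Since $\operatorname{gap}(S)\ge-1$ always, the expected gap is at least $c$.

**Step 5: removing $R$.** Suppose $p\le2/\gamma$. Then $p<q\le1+2/\gamma$ and $\lambda\le m^{-1/q}(\ln m)^{-1/p}$. Since $g_T\le C\rho$, every typical trajectory satisfies
$$\lambda\|s_t\|^2\le C\lambda^{1+2/\gamma}m\ln m\le C(\ln m)^{1-(1+2/\gamma)/p}=o(1).$$
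We can therefore replace $R_0$ by the bounded function $-\chi(\lambda\|s\|^2/2)$ without changing these trajectories. Absorbing this function into $F$ gives $R=0$. ∎

For $p=\gamma=1$, this learner stores all $m$ samples although its accumulated negative curvature, $\sum_t\alpha_t\operatorname{tr}(\nabla^2f_S(\theta_t))_-$, is only $O(m^{2/5}\ln^2m)$. The same loss has a constant gap at the point $(0,5e_S)$. Uniform convergence thus fails on a ball of radius $5$ around the initialization, so it cannot explain Theorem 1 either.

The lower bound also applies to meta-learning. The sample space is finite and GD is continuous in $\theta_0$, so the gap persists under a sufficiently narrow Gaussian $\pi=\pi_0$. Take an environment with a single task and let $l\to\infty$. This shows that, at the time given by Theorem 3, no vanishing quantity can replace $\beta_*$ in Corollary 1.

## 6 Conclusion and discussion

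Under Assumptions 1 and 2, deterministic GD generalizes for time $m^{1/\max\{p,\,1+p/2+1/\gamma\}}$, and in the worst case for no longer, up to a factor $\ln^2m$. Both spectral decay and continuity of the Hessian matter: the exponent tends to zero as $p\to\infty$ or $\gamma\to0$.

The results have several limitations.

- We determine the horizon for all $p$ and $\gamma$, but the size of the gap only at earlier times. For $p=2$ and $\gamma=1$, its order remains open between $\tau=m^{1/4}$ and $\tau=m^{1/3}$.
- Theorem 3 uses exponentially many parameters and many small positive Hessian eigenvalues. If the entire Hessian is Frobenius-bounded, Theorem 1 applies, but we have not shown that its horizon is optimal for that smaller class.
- Theorem 2 uses a data-independent term $R$, as does Theorem 3 when $p>2/\gamma$.
- The assumptions must hold throughout $\Theta$, and the constants are too large to improve numerical certificates at the few-shot sample sizes of [1].

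## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\operatorname{Var}_\nu X=\min_w\mathbb E_\nu\|X-w\|^2$, and minimize over $\nu$ first. The Gibbs variational formula gives
$$\Psi(X)=-\eta\ln\max_wZ(w),\qquad Z(w)=\sum_{\varepsilon\in\mathcal E}\mu(\varepsilon)e^{-\|X(\varepsilon)-w\|^2/\eta}.$$
The maximum exists because $Z$ is continuous and tends to zero at infinity. At a maximizer $w$, the distribution $\nu=\mathbf 1_{\mathcal E}\,e^{-\|X-w\|^2/\eta}\mu/Z(w)$ is optimal.

The condition $\nabla\ln Z(w)=0$ says that $w=\mathbb E_\nu X$, which gives the density bound. The covariance bound follows from
$$0\succeq\nabla^2\ln Z(w)=-\frac2\eta I+\frac4{\eta^2}\operatorname{Cov}_\nu X .\qquad∎$$

*Proof of Lemma 2.* Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $\mathbb E_\nu\varepsilon\varepsilon^\top$ with $\lambda_j>0$. The functions $\phi_j=\langle v_j,\varepsilon\rangle/\sqrt{\lambda_j}$ are orthonormal in $L^2(\nu)$. Put $b_j=\|\mathbb E_\nu\phi_j\Phi\|^2$. Bessel's inequality gives $\sum_jb_j\le\mathbb E_\nu\|\Phi\|^2$, and Cauchy–Schwarz gives $b_j\le a$. Hence
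$$\sum_i\|\mathbb E_\nu\varepsilon_i\Phi\|^2=\sum_j\lambda_jb_j\le2\,\mathbb E_\nu\|\Phi\|^2+a\sum_j(\lambda_j-2)_+ .$$

Let $\Pi$ project onto the eigenvectors with $\lambda_j>2$, and let $k$ be its rank. For a standard Gaussian vector $g$,
$$\mathbb E_\mu e^{\|\Pi\varepsilon\|^2/4}=\mathbb E_g\mathbb E_\mu e^{\langle\Pi g,\varepsilon\rangle/\sqrt2}\le\mathbb E_ge^{\|\Pi g\|^2/4}=2^{k/2}.$$
The variational formula for KL gives $\mathbb E_\nu\|\Pi\varepsilon\|^2\le4\,\mathrm{KL}(\nu)+2k\ln2$. Subtracting $2k$ yields $\sum_j(\lambda_j-2)_+\le4\,\mathrm{KL}(\nu)$. ∎

### A.2 Construction of the code

Choose the $a_z$ independently and uniformly from $\{\pm B^{-1/2}\}^B$. Consider a nonempty signed sum of at most $k$ of these vectors, with distinct indices. Its coordinates are independent. Each is nonzero with probability at least $1/2$, and then has magnitude at least $B^{-1/2}$.

By Hoeffding's inequality, fewer than $B/4$ coordinates are nonzero with probability at most $e^{-B/8}$. There are at most $(2N+1)^k$ such sums, so (5) fails with probability at most $1/e$.

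The mean $\bar a=\frac1N\sum_za_z$ satisfies $\|\bar a\|^2\le2/N$ with probability at least $1/2$. Fix vectors with both properties. Then
$$\mathbb E_S\Big\|\sum_ia_{z_i}\Big\|^2=m+m(m-1)\|\bar a\|^2\le2m .$$
The squared norm therefore exceeds $m\ln m$ with probability at most $2/\ln m$. A repetition occurs with probability at most $1/m$.

### A.3 Regularity of the loss in Theorem 3

Call a function *regular* if its value, its gradient, the operator norm of its Hessian and the $\gamma$-Hölder constant of its Hessian are all bounded by $C$, independently of $m$ and of the dimension. Consider a sum of uniformly regular functions in which, at each point, at most one term has a nonzero value, gradient or Hessian. Such a sum is regular, because comparing two points involves at most two terms.

**The first line of $F$.** These terms are regular: the factor $\rho^3$ compensates for the rescaling of $\omega$. Together they depend on three linear functionals of $\theta$, so their Hessian has rank at most $3$.

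**The double sum.** The function $(\xi,y_u)\mapsto G(\sigma(y_u)-\|\xi\|^2)$ is regular and vanishes for $\|\xi\|\ge1$. Dividing its arguments by $\rho$ and multiplying its value by $\rho^{2+\gamma}$ preserves regularity. The supports of different terms are disjoint by Step 2.

Including the minus sign, the Hessian of a term is $2\lambda G'I_\xi$ plus a matrix of rank at most $2$ and bounded norm. Here $I_\xi$ is the identity on the $\xi$ block, and $0\le2\lambda G'\le12\lambda\le1$.

**The last sum.** Put $\varphi_u(y)=y_u-\frac45\|y\|$. At most one $\varphi_u$ is positive at any point, because $2(4/5)^2>1$. For $\|y\|\ge1$, the first three derivatives of $\varphi_u$ have bounded operator norm. For $\|y\|\le5$, the function $G(\varphi_u)=(\varphi_u)_+^{2+\gamma}$ is positively homogeneous. Its Hessian is homogeneous of degree $\gamma$ and $\gamma$-Hölder on the unit sphere, so it is $\gamma$-Hölder on this ball, including at the origin. The sum is therefore regular.

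Where $\varphi_u>0$, the Hessian of $-G(\varphi_u)$ is
$$-G''(\varphi_u)\nabla\varphi_u\nabla\varphi_u^\top+\frac{4G'(\varphi_u)}{5\|y\|}\Big(I_y-\frac{yy^\top}{\|y\|^2}\Big).$$
The first matrix has rank at most one and bounded norm. The second lies between $0$ and $I_y$, because $G'(\varphi_u)\le6\varphi_u\le6\|y\|/5$.

**The term $R_0$.** Its Hessian is the constant matrix $-\lambda I_s$, whose Schatten norm is $\lambda B^{1/p}=1$. Its replacement in Step 5 is regular and has Hessian $-\lambda\chi'I_s-\lambda^2\chi''ss^\top$. This also has bounded Schatten norm, because $\lambda\|s\|^2\le4$ wherever $\chi''\ne0$.

Altogether, $F$ is regular and $\nabla^2(F+R_0)=P+W$ with $0\preceq P\preceq I$ and $\|W\|_p\le C$. Dividing by a large enough $C_1$ and taking $\alpha=C_1$ gives Assumptions 1 and 2. ∎
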